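# An Almost Tight Lower Bound for Approximating 0-1 Knapsack with Few Items by Pure Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan (2018) used a number-theoretic rounding lemma to approximate 0-1 knapsack with factor $1+\varepsilon$ in $\tilde O(n^{3/2}/\varepsilon)$ time. His scheme can be run as a *pure* dynamic program: once the profits are given, it applies a fixed sequence of min and $+$ operations to the weights. We show that the exponent $3/2$ is optimal for such programs when $n^5\le 1/\varepsilon\le n^{O(1)}$. For suitable profits, every such program that is correct for all weights needs $n^{3/2-o(1)}/\varepsilon$ additions.

The bound is unconditional. It places no restriction on how the profits are rounded, or on how the items are ordered, grouped and merged.

## 1 Introduction

An instance of *0-1 knapsack* has $n$ items, with weights $w_i\ge0$ and profits $p_i>0$, and a capacity. We look for a set $S$ of largest profit $p(S)=\sum_{i\in S}p_i$ whose weight $w(S)$ fits in the capacity. The standard approximation schemes tabulate the function
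$$g(y)=\min\{w(S): p(S)\ge y\}\qquad(\min\emptyset=\infty)$$
after rounding the profits.

Rounding to a single grid gives $O(n^2/\varepsilon)$ time [17]. Chan [4, Corollary 12] saved a factor of about $\sqrt n$ by switching among many coarse grids, each of which fits a few of the profits well. Later work has steadily improved the dependence on $\varepsilon$ for large $n$ (see Table 1), most recently through a reduction to $(\min,+)$-convolution [6]. None of these bounds improves on Chan's when $n$ is a small power of $1/\varepsilon$. It is natural to ask whether better rounding could save the other factor of $\sqrt n$. One might try irregular grids, towers of grids as in [13], or several item orders at once.

| bound | reference | year |
|---|---|---|
| $O(n^2/\varepsilon)$ time | Lawler [17] | 1979 |
| $\tilde O(n^{3/2}/\varepsilon)$ expected time | Chan [4] | 2018 |
| $\tilde O(n+n^{3/4}/\varepsilon^{3/2}+1/\varepsilon^2)$ time | Jin [13] | 2019 |
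| $\tilde O(n+1/\varepsilon^2)$ time | Chen et al. [5], Mao [18] | 2024 |
| at least $n^{3/2-o(1)}/\varepsilon$ additions (pure programs, $n^5\le1/\varepsilon\le n^{O(1)}$) | Section 4 | |

**Table 1.** Bounds for approximating 0-1 knapsack. The notation $\tilde O$ hides polylogarithmic factors.

We show that no such refinement lowers the exponent. Our model is the $(\min,+)$ *circuit*, the usual formalization of pure dynamic programming [15]. Its inputs are the weights and the constants $0$ and $\infty$, and each gate takes the minimum or the sum of two earlier values. The circuit may depend on the profits and on $\varepsilon$ in any way. A gate *approximates $g$ at $y$* if, for all nonnegative weights, its value lies between $g(y/(1+\varepsilon))$ and $g(y)$.

**Theorem 1.** *Fix constants $c\ge5$ and $\gamma>0$. Let $n$ be sufficiently large and let $n^5\le1/\varepsilon\le n^c$. There are profits $p_1,\dots,p_n\in[1,2]$ such that every $(\min,+)$ circuit approximating $g$ at $1,2,\dots,2n$ has at least $n^{3/2-\gamma}/\varepsilon$ additions.*

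Chan's scheme gives a circuit with $\tilde O(n^{3/2}/\varepsilon)$ gates for this task, so the exponent is tight. If profits outside $[1,2]$ are allowed, the lower bound already holds for a single value of $y$ (Appendix A). The theorem does not cover algorithms that branch on the weights, for example by sorting the ratios $p_i/w_i$. Nor does it cover algorithms that may err.

The closest earlier lower bounds are due to Jukna [14], who studied exact and approximate knapsack in a model of *incremental* dynamic programming, where items are added one at a time. Jukna and Seiwert [15] proved lower bounds for tropical circuits that approximate the optimal value over a fixed feasible family. In our setting the constraint is relaxed instead, so the circuit may choose its own family. We know of no earlier lower bound that exceeds $n/\varepsilon$ for this task. The conditional bound $(n+1/\varepsilon)^{2-o(1)}$ [8, 16] concerns $n\approx1/\varepsilon$, and its hypothesis was recently refuted for polynomially bounded integers [1].

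## 2 Preliminaries

Put $L=\log_2n$. Hidden constants may depend on $c$ and $\gamma$ only. A quantity is *negligible* if it is $n^{-\omega(1)}$. We write $\|u\|$ for the distance from $u$ to the nearest integer, and $e(u)=\exp(2\pi\sqrt{-1}\,u)$.

Every gate generates a family of multisets of items, its *monomials*. The input $w_i$ generates $\{i\}$, the constant $0$ generates the empty monomial, and $\infty$ generates nothing. A min gate takes the union of two families, and an addition takes all pairwise sums. The value of a gate is the least weight of one of its monomials.

Suppose that all profits are at least 1, and that a gate approximates $g$ at $y$, where $\varepsilon y\le E<1/2$. Then:

- **(A)** the support of each of its monomials has profit at least $y-E$;
- **(B)** every set $S$ with $y\le p(S)<y+E$ is one of its monomials.

For (A), give weight 0 to the support and weight 1 to all other items. For (B), take $w_i=p_i$ on $S$ and very large weights elsewhere. Some monomial supported in $S$ then has profit at most $p(S)$, counting multiplicities. By (A) it omits no item of $S$, so it equals $S$.

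A vector $x$ is *balanced* if all its entries lie in $[0.4,0.6]$. We write $S\sim x$ when each item $i$ is put in $S$ independently with probability $x_i$. We use the following standard tools.

**Fact 2.**

1. *(Esseen [10].) If $\mu$ is a finite nonnegative measure on $\mathbb R$ and $I$ is an interval of length $\delta$, then $\mu(I)=O(\delta)\int_0^{1/\delta}|\hat\mu(\lambda)|\,d\lambda$, where $\hat\mu(\lambda)=\int e(\lambda u)\,d\mu(u)$.*
2. *For $x\in[0.4,0.6]$, we have $|1-x+x\,e(\theta)|\le\exp(-\|\theta\|^2)$.*
3. *Let $M\succeq0$ and $\Pi\succ0$ be matrices. Reweighting $N(0,M)$ by $\exp(-\xi^{\top}\Pi\xi/2)$ and normalizing gives a Gaussian $N(0,\Sigma(M,\Pi))$. The matrix $\Sigma(M,\Pi)$ is continuous in $(M,\Pi)$ and monotone in $M$, with $\Sigma\preceq M$ and $\Sigma\preceq\Pi^{-1}$. The density of this Gaussian with respect to $N(0,M)$ is at most $\exp(\operatorname{tr}(M\Pi)/2)$.*

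**Proof.** For part 2, the squared modulus is $1-4x(1-x)\sin^2\pi\theta$. For part 3, we have $\Sigma=M^{1/2}(\mathrm{Id}+M^{1/2}\Pi M^{1/2})^{-1}M^{1/2}$. For invertible $M$ this is the parallel sum $(M^{-1}+\Pi)^{-1}$ of [2]. That formula gives the order relations, and they extend to all $M$ by continuity. The density bound is Jensen's inequality applied to the normalizing constant. ∎

## 3 A Known Method with Exponent 3/2

We first restate Chan's scheme [4, Lemmas 5–7] as a circuit.

**Lemma 3 (Chan).** *For any profits, any $y>0$ and any $\varepsilon\le1/n$, some circuit with $\tilde O(n^{3/2}/\varepsilon)$ gates approximates $g$ at every point of $[y/2,y]$.*

**Proof.** Scale the profits so that $y=n$, and put $\delta_0=\varepsilon\sqrt n$. We maintain a table of least weights, indexed by profits that are capped at $n$ and rounded down to a grid. Adding an item costs $O(1)$ gates per entry, and so does changing the grid.

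First add the items with $p_i<\delta_0$, using spacing $\varepsilon$. This needs $O(n^{3/2})=O(\sqrt n/\varepsilon)$ entries.

Next choose $1/\delta$ uniformly in $[1/\delta_0,2/\delta_0]$. With probability at least $1/(2\sqrt n)$, a given remaining profit exceeds a multiple of $\delta$ by at most $\varepsilon$. Hence $O(\sqrt nL)$ spacings serve all remaining items, and we go through them in turn. Each table has $O(\sqrt n/\varepsilon)$ entries.

We lose at most $\varepsilon$ per item and $O(\delta_0)$ per grid, so $O(\varepsilon nL)$ in total. Take suffix minima of the last table, and adjust $\varepsilon$ by a factor $O(L)$. ∎

## 4 A Lower Bound with Exponent 3/2

We prove the following statement about monomials. Theorem 1 follows by taking $2\varepsilon n\le E<4\varepsilon n$.

**Theorem 4.** *Fix $c\ge5$ and $\gamma\in(0,1]$. Let $n$ be sufficiently large, and let $E=2^{-b}\in[n^{-c},4n^{-4}]$ with $b$ an integer. There are profits in $[1,2]$ with the following property. If a circuit has, for each $y=1,\dots,2n$, a gate satisfying (A) and (B), then it has at least $4n^{5/2-\gamma}/E$ additions.*

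Here is the plan. A set whose profit is just above an integer traces a long path through the circuit, and almost no rounding loss is allowed along that path. For each density $\rho$, we find a random such set whose path is spread over many gates, all with profits close to what $\rho$ predicts. Different densities then require different gates.

The difficulty is that the rounding errors of independently chosen items are concentrated, so the circuit can anticipate them. We therefore perturb the item probabilities in a correlated way on the blocks of items that the circuit processes together. These blocks depend on the path, and so on the perturbation itself. We resolve this circularity with a fixed point.

### 4.1 A Number-Theoretic Lemma

The first $b=O(L)$ items are *digit items*, with $p_i=1+2^{-i}$. The other profits will be chosen at random. Let $\eta=n^{-1/4}$, and define
$$Z(\lambda,r)=\{i:\|\lambda p_i\|\le r\},\qquad Z(\lambda)=Z(\lambda,\eta).$$
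These are the items that nearly fit the grid of spacing $1/\lambda$. Let $N_i(\lambda)$ be the integer nearest to $\lambda p_i$. It is positive when $\lambda\ge1/4$ and $i\in Z(\lambda)$.

**Lemma 5.** *The remaining profits can be chosen in $[1,2]$ so that the following hold.*

1. *For all $\lambda\in[1/4,n/E]$ and $r\ge0$, we have $|Z(\lambda,r)|=O(rn+L^2)$.*
2. *If $\lambda,\lambda'\in[1/4,n/E]$ and $|Z(\lambda)\cap Z(\lambda')|\ge L\sqrt n$, then $N_i(\lambda)/N_i(\lambda')$ is the same for all $i$ in this intersection.*
3. *For every set $B$ of at least $L^3$ items, the set of $\lambda\in[0,1/E]$ with $\sum_{i\in B}\|\lambda p_i\|^2\le|B|/100$ has measure $O(n/|B|)$.*

**Proof.** Choose the profits independently and uniformly. Consider any family of $n^{O(L)}$ measurable sets $U\subseteq[1,2]$ fixed in advance. By Chernoff's bound, with high probability every $U$ contains $O(n\operatorname{meas}(U)+L^2)$ profits, digit items included. The sets used below form such a family, because we round each frequency $\lambda$ to a multiple $\tilde\lambda$ of $1/n$. This changes $\lambda p$ by at most $2/n$.

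For part 1, take $U=\{p:\|\tilde\lambda p\|\le r'\}$, where $r'$ is $r+2/n$ rounded up to a multiple of $1/n$. Its measure is $O(r')$.

For part 2, assume $\tilde\lambda\ge\tilde\lambda'$, and take $U=\{p:\|\tilde\lambda p\|,\|\tilde\lambda'p\|\le2\eta\}$. The convex set
$$\mathcal K=\{(\tilde\lambda p,\tilde\lambda'p):|p|\le2\}+[-2\eta,2\eta]^2$$
has area $O(\eta\tilde\lambda)$. Each $p\in U$ gives an integer point of $\mathcal K$ by rounding, and each integer point arises from an interval of length $O(\eta/\tilde\lambda)$.

If two of the ratios differ, then the integer points of $\mathcal K$, which include the origin, are not collinear. By Pick's theorem their number is at most six times the area. So $\operatorname{meas}(U)=O(\eta^2)$, and $U$ contains only $O(\sqrt n)$ profits, a contradiction.

For part 3, let the set have measure $R>0$, and let $F(p)$ be the average of $\cos(2\pi\lambda p)$ over it. Plancherel's identity gives $\int F^2\le1/R$. Since $\cos2\pi u\ge1-20\|u\|^2$, the average of $F(p_i)$ over $B$ is at least $0.8$. Thus $F(p_i)\ge1/2$ for at least half of $B$.

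Sample $O(L)$ frequencies from the set and round them. By Hoeffding's inequality on a polynomially fine grid of values of $p$, some sample has an average $\tilde F$ that is within $1/8$ of $F$ throughout $[1,2]$. The set $U=\{\tilde F\ge3/8\}$ has measure at most $16/R$ and contains at least $|B|/2$ profits. Hence $|B|=O(n/R+L^2)$. ∎

We fix these profits from now on.

### 4.2 Two Anti-Concentration Bounds

Both bounds use the Fourier method of Esseen [10] and Halász [11]. The first is crude.

**Lemma 6.** *Let $|B|\ge L^3$, let $x$ be balanced, and let $I$ be an interval of length $2E$. Then $\Pr_{S\sim x}[p(S\cap B)\in I]=O(En/|B|)$.*

**Proof.** By Fact 2(2), the Fourier transform is negligible outside the set in Lemma 5(3). Apply Fact 2(1). ∎

The second bound applies to blocks with somewhat more than $\sqrt n$ items. It says that two random shifts of the probabilities suffice to defeat every coarse grid.

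**Lemma 7.** *Let $\ell\ge L^5\sqrt n$ be an integer, and let $D$ be a set of at least $\ell$ items. There are disjoint sets $G,G'\subseteq D$, each of size at most $\ell$, with the following property.*

*Let $B\supseteq D$, $x^0\in\mathbb R^B$ and $0<\alpha\le n/\ell^2$. Put $x=x^0+\alpha z\mathbf 1_G+\alpha z'\mathbf 1_{G'}$, where $z,z'$ are independent standard normals. If $x$ is balanced, draw a subset $S\sim x$ of $B$. Then for every interval $I$ of length $\delta\ge E/\sqrt n$,*
$$\Pr[x\text{ is balanced and }p(S)\in I]=\tilde O\!\left(\frac{\delta n}{\alpha^2\ell^3}\right).$$

**Proof.** We may assume $|D|=\ell$. Call $\lambda\in[0,\sqrt n/E]$ *resonant* if $|D\setminus Z(\lambda)|\le L^2\sqrt n$.

*Finding a base frequency.* If some $\lambda\ge1/4$ is resonant, set $\lambda_*=\lambda$ and replace $D$ by $D\cap Z(\lambda_*)$. Repeat while some $\lambda\in[1/4,\lambda_*/2]$ is resonant for the current $D$. There are $O(L)$ rounds, so at the end $|D|\ge\ell/2$. Put $N_i=N_i(\lambda_*)$ for $i\in D$. If no round took place, put $N_i=0$. From now on, resonance refers to the final $D$.

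We claim that every resonant $\lambda$ has an integer $a$, with $0\le a\le n^{O(1)}$, such that
$$N_i(\lambda)=aN_i\qquad\text{for all }i\in D\cap Z(\lambda).$$
If $\lambda<1/4$, take $a=0$. Otherwise Lemma 5(2) gives a common ratio $N_i(\lambda)/N_i=a/a'$ in lowest terms. Then $a'$ divides all these $N_i$. So $\lambda_*/a'$ is resonant, and it is at least $(1-\eta)/2\ge1/4$. The stopping rule forces $a'=1$.

*Choosing $G$ and $G'$.* Sort $D$ by $\lambda_i:=N_i/p_i$, and cut it into five consecutive runs of almost equal size. Let $G$ be the second run and $G'$ the fourth. Let $\bar\lambda$ and $\bar\lambda'$ be the averages of $\lambda_i$ over $G$ and $G'$, weighted by profit.

Suppose that $\lambda_*$ exists, and let $r$ be the diameter of the values $\lambda_i$ in the third run. That run lies in $Z(\lambda_i,2r)$ for any of its members $i$. By Lemma 5(1),
$$\bar\lambda'-\bar\lambda\ge r=\Omega(\ell/n).\tag{1}$$

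If $\lambda$ is resonant, then $Z(\lambda)$ meets the first and the fifth run. Items in $D\cap Z(\lambda)$ satisfy $|\lambda-a\lambda_i|\le\eta$, so all items of $G\cup G'$ do too. For these items, the number $\theta_i=p_i(\lambda-a\lambda_i)$ is congruent to $\lambda p_i$ modulo 1, and $|\theta_i|\le2\eta$.

*Estimating the Fourier transform.* Let $\mu$ be the law of $p(S)$ restricted to the event that $x$ is balanced. If $\lambda$ is not resonant, Fact 2(2) gives $|\hat\mu(\lambda)|\le\exp(-L^2)$.

For resonant $\lambda$, write $\hat\mu(\lambda)$ as a product of three factors of modulus at most 1, coming from $G$, $G'$ and the rest of $B$. Let $J$ be the interval of values of $z$ for which $x$ is balanced on $G$, and let $\varphi$ be the normal density. The first factor has modulus
$$\left|\int_Je\Big(\alpha z\sum_{i\in G}\theta_i\Big)\,\varphi(z)\Psi(z)\,dz\right|,\qquad \Psi(z)=\prod_{i\in G}\psi_i(x^0_i+\alpha z),$$
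where $\psi_i(u)=(1-u+u\,e(\theta_i))\,e(-u\theta_i)$.

On $[0.4,0.6]$ we have $|\psi_i|\le\exp(-\theta_i^2)$ and $|\psi_i'|=O(\theta_i^2)$. With $\Theta=\sum_{i\in G}\theta_i^2$, this gives $|\Psi|\le1$ and $|\Psi'|=O(\alpha\Theta\exp(-\Theta))=O(1)$ on $J$. So $\varphi\Psi$ is bounded and has total variation $O(1)$ there. Also $\sum_{i\in G}\theta_i=p(G)(\lambda-a\bar\lambda)$. Integration by parts now bounds the first factor by
$$O\!\left(\min\left\{1,\frac1{\alpha\ell\,|\lambda-a\bar\lambda|}\right\}\right).$$
The second factor has the same bound, with $\bar\lambda'$ in place of $\bar\lambda$.

Consider the resonant $\lambda$ with a given $a$. They lie within $\eta$ of both $a\bar\lambda$ and $a\bar\lambda'$, so each of the two bounds has integral $O(L/(\alpha\ell))$ over them. If $a\ge1$, then by (1), at every $\lambda$ one of the two bounds is $O(n/(a\alpha\ell^2))$. Summing over $a$ gives
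$$\int_0^{1/\delta}|\hat\mu|=O\!\left(\frac L{\alpha\ell}\Big(1+\frac{nL}{\alpha\ell^2}\Big)\right)=\tilde O\!\left(\frac n{\alpha^2\ell^3}\right).$$
Fact 2(1) completes the proof. ∎

### 4.3 From Circuits to Paths

Fix a circuit as in Theorem 4. We may assume that it has no constants. Indeed, $\infty$ can be propagated away. A gate that generates the empty monomial can be replaced by 0, and additions of 0 can be deleted. This only discards monomials that properly contain a surviving one, so (A) and (B) are preserved.

The inputs and additions are called *nodes*. Let $s$ be their number. We may assume $s\le n^{5/2}/E$, and so $\log s=O(L)$. For a gate $v$, let $m_v$ be the least profit of its monomials, counting multiplicities.

A nonempty set $S$ is *tight* if the fractional part of $p(S)$ is less than $E$. By (B), it is a monomial of the output for $y=\lfloor p(S)\rfloor$. Fix a parse tree for it, as in [12]: starting from that output, keep one input of each min gate and both inputs of each addition. Contracting the min gates leaves a binary tree of nodes whose leaves are the items of $S$.

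Let $S_v$ be the set of leaves below $v$, and call $p(S_v)-m_v$ the *slack* at $v$. We ignore nodes that occur in none of these trees.

**Lemma 8.** *We can assign a set of items $A_v$ to each node, and a partition $A_v=A_v^1\sqcup A_v^2$ to each addition, so that the following hold in the tree of every tight set $S$.*

1. *The slack lies in $[0,2E]$ and never decreases towards the root.*
2. *$S\cap A_v=S_v$. If $v$ has children $u_1,u_2$, then $A_{u_a}\subseteq A_v^a$ and $S\cap A_v^a=S_{u_a}$ for $a=1,2$.*
3. *For an addition $v$, the profit $p(S\cap A_v^a)$ lies in an interval of length $2E$ that depends only on $v$ and $a$.*

**Proof.** Let $v_1,v_2$ be the gates feeding an addition $v$. Then $m_v=m_{v_1}+m_{v_2}$ and $m_{v_a}\le m_{u_a}\le p(S_{u_a})$. So the slack at $v$ is at least the sum of the slacks at its children. At the root it is at most $2E$, by (A). This proves part 1. It also shows that $m_{u_a}$ and $p(S_{u_a})$ both lie in $[m_{v_a},m_{v_a}+2E]$.

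Call $u$ an *$a$-option* of $v$ if it is the $a$-th child of $v$ in the tree of some tight set. A *derivation* from $v$ is a tree obtained by recursively choosing a 1-option and a 2-option. Its leaves form a monomial of $v$. Let $A_v$ be the set of items that occur in derivations from $v$, and let $A_v^a$ be the union of $A_u$ over the $a$-options $u$ of $v$.

A derivation from $v$ with profit $P$ has at most $P$ leaves. By the first paragraph, each of its internal nodes adds at most $4E$ to $P-m_v$. Hence $P\le m_v+4EP$, and so $P\le m_v+O(nE)$.

If $v$ is the root of the tree of $S$, this gives $P<\lfloor p(S)\rfloor-E+1$. By (A), such a derivation repeats no item. In particular, substituting derivations into the tree of $S$ never creates a repeated item. It follows that $A_v^1\cap A_v^2=\emptyset$, and that $A_v^a$ is disjoint from $S\setminus S_{u_a}$. Parts 2 and 3 follow. ∎

The *path* of $S$ is obtained by descending from the root, always to a child with largest $|A_u|$. We read it from the leaf upwards, so the sets $A_v$ strictly increase along it.

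A tight set $S$ is *regular* if $|S|\ge n/3$ and every step $u\to v$ of its path with $|A_v|\ge n/20$ and $|A_u|\le n/5$ satisfies $|A_v|\le|A_u|+2L^3$. The next lemma shows that merging two large tables is rarely of use.

**Lemma 9.** *If $x$ is balanced and equals $1/2$ on the digit items, then $S\sim x$ is regular with probability $(1-o(1))E$.*

**Proof.** Whatever the other items are, exactly one of the $1/E$ choices of digit items makes the fractional part of $p(S)$ less than $E$. So it suffices to show that $S$ is tight but not regular with probability $o(E)$.

Except with negligible probability, the following hold:

- $|S|\ge n/3$;
- $p(S)$ is within $L\sqrt n$ of its mean;
- $S$ meets every set of the form $A_v^a\setminus A_u$ that has at least $L^2$ items.

By Lemma 8(2), we then have $|A_v^a\setminus A_{u_a}|<L^2$ throughout the tree of $S$. So at a step $u\to v$ that violates regularity, one part of $A_v$ has at least $n/50$ items, the other has at least $L^3$, and $|A_v|\le n/2$.

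Fix such a node $v$. By Lemma 8(3), the profits of $S$ in the two parts must lie in fixed intervals of length $2E$. Given those profits, $p(S\setminus A_v)$ must lie in one of $O(L\sqrt n)$ intervals of length $E$. By Lemma 6 and a union bound over $v$, the probability is
$$O\!\left(s\cdot E\cdot\frac{En}{L^3}\cdot EL\sqrt n\right)=O\!\left(E\cdot\frac{n^4E}{L^2}\right)=o(E).\qquad∎$$

For a regular set $S$ and an integer $t\in[n/20,n/5]$, let $V_t$ be the first node $v$ of its path with $|A_v|\ge t$. Then $|A_{V_t}|<t+2L^3$. In particular, a node equals $V_t$ for only $O(L^3)$ values of $t$. By a *time* we mean an integer in $[n/20,n/10]$.

### 4.4 Clusters and Cores

Different paths may take the items in different orders. To compare them, we sandwich each $A_v$ between two sets that rarely change along any path. The sampling argument is in the spirit of Cohen's least-element lists [7].

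**Lemma 10.** *For every integer $\ell\ge1$, we can choose sets $A_v^-\subseteq A_v\subseteq A_v^+$, each differing from $A_v$ in fewer than $\ell$ items, so that the pair $(A_v^-,A_v^+)$ changes $O(\lceil n/\ell\rceil L^2)$ times along every path.*

**Proof.** Call $\lceil|A_v|/\ell\rceil$ the level of $v$. Let $U(v)$ be the set of nodes $u$ of the same level with $A_u\supseteq A_v$. For each $r$, sample a set $R_r$ of nodes at rate $\min\{1,c_0L/2^r\}$, where $c_0$ is a large constant. With high probability, every $v$ satisfies $1\le|U(v)\cap R_r|=O(L)$ for $r=\lfloor\log_2|U(v)|\rfloor$. Put $A_v^+=A_u$, where $u$ is the first node of this intersection in some fixed order.

Along a path and within one level, $U(v)$ only shrinks. So $r$ changes $O(L)$ times, and for each $r$ the intersection changes $O(L)$ times. The sets $A_v^-$ are chosen symmetrically. ∎

Apply the lemma at the *scales* $\ell_j=\lceil L^5\rceil^j\lceil\sqrt n\rceil$ for $j=1,\dots,h$, where $\ell_h$ is the first scale that is at least $n$. Write $A^\pm_{j,v}$ for the resulting sets.

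The *$j$-cluster* $C_j(v)$ consists of the nodes that have the same sets $A^\pm$ as $v$ at all scales $\ell_j,\dots,\ell_h$. Thus $C_j(v)\subseteq C_{j+1}(v)$. A path has at most $\ell_j$ nodes in one $j$-cluster. Summing Lemma 10 over the scales shows that
$$\text{a path changes its $j$-cluster }O(\lceil n/\ell_j\rceil L^2)\text{ times.}\tag{2}$$

For $\ell_j\le n^{0.9}$, a regular set $S$ and a time $t$, define the *core*
$$D_{j,t}=A^-_{j,V_{t+4\ell_j}}\setminus\big(A^+_{j,V_t}\cup\{1,\dots,b\}\big).$$
It has at least $\ell_j$ items, and it is contained in $A_{V_{t+4\ell_j}}\setminus A_{V_t}$. It is determined by the $j$-clusters of these two nodes. For fixed $S$ and $j$, an item belongs to $D_{j,t}$ for at most $4\ell_j$ times $t$.

For every set $D$ that can occur as a core at scale $\ell_j$, fix the sets $G,G'$ of Lemma 7 with $\ell=\ell_j$, and put
$$Q_{j,D}=\mathbf 1_G\mathbf 1_G^\top+\mathbf 1_{G'}\mathbf 1_{G'}^\top.$$

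Let $\mathbf p(A)$ be the vector equal to $p_i$ on $A$ and to 0 elsewhere. For a $j$-cluster $C$, put
$$d_C=\mathbf p(A^-_{j,v})-\mathbf p(A^-_{j+1,v})\qquad(v\in C),$$
where $A^-_{h+1,v}=\emptyset$. This vector does not depend on the choice of $v$, and $|d_C|_2^2=O(\min\{n,L^5\ell_j\})$.

### 4.5 The Hard Distribution

Fix $\rho\in[0.45,0.55]$. Let $\nu$ be any distribution on regular sets. Draw $S$ from $\nu$, and draw a uniform time $t$ independently. Write $\nu[v]$ for the probability that the path of $S$ contains the node $v$, and $\nu[C]$ for the probability that it meets the cluster $C$. Put $q_j(D)=\frac n{\ell_j}\Pr[D_{j,t}=D]$, and define
$$M=\frac1{L^4}\sum_{j:\,\ell_j\le n^{0.9}}\ \sum_Dq_j(D)\,Q_{j,D},\qquad \Pi=\frac{\mathrm{Id}}{\sqrt n}+\frac1{nL^9}\sum_{j=1}^h\ \sum_{j\text{-clusters }C}\nu[C]\,d_Cd_C^\top.$$
The matrix $M$ puts noise on the cores that $\nu$ uses. The matrix $\Pi$ stops that noise from moving the partial sums too far.

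Each item lies in the core at scale $\ell_j$ with probability $O(\ell_j/n)$. So the diagonal entries of $M$ are $O(L^{-3})$, and they vanish on the digit items. By (2),
$$\sum_{j\text{-clusters }C}\nu[C]=O(\lceil n/\ell_j\rceil L^2).\tag{3}$$
Hence the second term of $\Pi$ has trace $O(h\cdot nL^7/(nL^9))$, which is at most 1.

Consider the following *experiment*. Draw $\xi\sim N(0,\Sigma(M,\Pi))$. Put $x_i=1/2$ on the digit items and $x_i=\rho+\xi_i$ on the others. If $x$ is balanced, draw $S\sim x$. The experiment *succeeds* if $x$ is balanced and $S$ is regular.

Since $\Sigma\preceq M$, the vector $x$ is unbalanced with negligible probability. By Lemma 9, the experiment succeeds with probability at least $E/2$. Let $\Phi(\nu)$ be the law of $S$ conditioned on success.

The map $\Phi$ is continuous. Indeed, $\Sigma$ is continuous in $\nu$, and $x$ lies on the boundary of the balanced region with probability zero. By Brouwer's theorem, **there is a distribution $\nu$ with $\Phi(\nu)=\nu$**. We use this $\nu$ from now on. For every family $\mathcal E$ of sets,
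$$\nu(\mathcal E)\le\frac2E\,\Pr_{\text{experiment}}[x\text{ is balanced and }S\in\mathcal E].\tag{4}$$

### 4.6 Two Estimates

Define the *deviation* of a node by $\Delta_\rho(v)=1+|m_v-\rho\,p(A_v)|$. The first estimate says that the deviation is small in clusters that are visited often.

**Lemma 11.** *Except with negligible probability over $S\sim\nu$, every node $v$ on the path of $S$ satisfies $\Delta_\rho(v)=\tilde O(n^{3/4})$, and also, for all $j$,*
$$\Delta_\rho(v)=\tilde O\Big(\sqrt{n/\nu[C_j(v)]}+n^{1/4}\sqrt{\ell_j}\Big).$$

**Proof.** Let $|u|_*=(u^\top\Pi^{-1}u)^{1/2}$. The definition of $\Pi$ gives $|u|_*\le n^{1/4}|u|_2$ and $|d_C|_*^2\le nL^9/\nu[C]$. In particular, $|\mathbf p(A_v)|_*=O(n^{3/4})$. Moreover,
$$\mathbf p(A_v)=\mathbf p(A_v\setminus A^-_{j,v})+\sum_{j'\ge j}d_{C_{j'}(v)},$$
and $\nu[C_{j'}(v)]\ge\nu[C_j(v)]$ for $j'\ge j$. So $|\mathbf p(A_v)|_*$ satisfies both of the stated bounds.

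In the experiment, $\langle\mathbf p(A_v),\xi\rangle$ is a centered Gaussian with standard deviation at most $|\mathbf p(A_v)|_*$, because $\Sigma\preceq\Pi^{-1}$. Combine its tail bound with Hoeffding's inequality for $S\sim x$. Except with negligible probability, all nodes satisfy
$$|p(S\cap A_v)-\rho\,p(A_v)|\le L\,|\mathbf p(A_v)|_*+O(L\sqrt n).$$
By (4), the same holds under $\nu$. On the path of $S$, the profit $p(S\cap A_v)$ is within $2E$ of $m_v$. ∎

For the second estimate, we need scales at which a typical core receives enough noise. Put $\Lambda=n^{\gamma/11}$. A scale $\ell_j\in[\Lambda\sqrt n,n^{0.9}]$ is *good* if
$$q_j(D_{j,t})\ge\nu[C_{j+1}(V_t)]/\Lambda\tag{5}$$
holds with probability at least $1-1/\sqrt L$ over $(S,t)$.

**Lemma 12.** *Every range $[\ell,\Lambda\ell]\subseteq[\Lambda\sqrt n,n^{0.9}]$ contains a good scale.*

**Proof.** The random variable $C_j(V_t)$ has entropy $O(L)$, and it determines $C_{j+1}(V_t)$. The range contains $\Omega(L/\log L)$ scales. So for one of them, $X=C_j(V_t)$ and $Y=C_{j+1}(V_t)$ satisfy $H(X\mid Y)=O(\log L)$.

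Let $X',Y'$ be the corresponding clusters of $V_{t+4\ell_j}$. The laws of $(X,Y)$ and $(X',Y')$ are at total variation distance $O(n^{-0.1})$, so $H(X'\mid Y')=O(\log L)$ as well. By (2), $\Pr[Y'\ne Y]=O(L^2\ell_j/\ell_{j+1})=O(L^{-3})$. Fano's inequality then gives $H(Y'\mid Y)=O(1)$. The core is a function of $(X,X')$, so
$$H(D_{j,t}\mid Y)\le H(X\mid Y)+H(Y'\mid Y)+H(X'\mid Y')=O(\log L).$$

Let $D$ and $C$ be the values taken by $D_{j,t}$ and $Y$. By Markov's inequality, $\Pr[D_{j,t}=D\mid Y=C]\ge1/\Lambda$ except with probability $O((\log L)/L)$. By (3), the clusters $C$ with $\Pr[Y=C]<\nu[C]\,\ell_j/n$ have total probability $O(L^{-3})$. Outside these two exceptions, (5) holds. ∎

Fix a good scale $\ell=\ell_j$. Call a $(j+1)$-cluster $C$ *light* if $\nu[C]\le\Lambda^8n^2/\ell^4$. Call a node $v$ *popular* if $\nu[v]>\Lambda^9E/\ell^2$. The second estimate says that paths through light clusters are spread over many nodes.

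**Lemma 13.** *The probability over $(S,t)$ that $C_{j+1}(V_t)$ is light and $V_t$ is popular is $o(1)$.*

**Proof.** Call a time *bad* for $S$ if both conditions hold and (5) holds too. It suffices to show that $S$ has at least $n/L$ bad times only with negligible probability. Put
$$k=\lfloor n/(20L\ell)\rfloor\ge n^{0.09},\qquad\delta=L^3E\ell/n.$$

A *pattern* consists of nodes $v_0,\dots,v_k$ with $A_{v_0}\subseteq\dots\subseteq A_{v_k}$, together with a set $T\subseteq\{1,\dots,k\}$ of size at least $k-k/L$. For each $i\in T$ we require that:

- $v_{i-1}$ and $v_i$ lie in the same light cluster $C^{(i)}$, and $v_i$ is popular;
- the block $B_i=A_{v_i}\setminus A_{v_{i-1}}$ contains a set $D_i$ with $q_j(D_i)\ge\nu[C^{(i)}]/\Lambda$.

A set $S$ *matches* the pattern if $p(S\cap B_i)-(m_{v_i}-m_{v_{i-1}})\in[0,\delta]$ for all $i\in T$.

*A set with many bad times matches many patterns.* Cut the times into at most $n/\ell$ consecutive windows of length $\ell$, the last possibly shorter. If there are at least $n/L$ bad times, then at least $n/(2L\ell)$ windows contain at least $\ell/(2L)$ bad times each. By taking every sixth of these, we get $k+1$ windows separated by gaps of at least $5\ell$.

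Choose a bad time $t_i$ in each window, and put $v_i=V_{t_i}$. This gives at least $\Omega(\ell/L^4)^k$ different sequences of nodes.

For each sequence, let $T$ consist of the indices $i$ such that $v_{i-1}$ and $v_i$ share a $(j+1)$-cluster and the slack grows by at most $\delta$ between them. By (2) and Lemma 8(1), the number of other indices is
$$O(L^2n/\ell_{j+1})+2E/\delta=O(n/(L^3\ell))\le k/L.$$
The core at time $t_{i-1}$ serves as $D_i$. So we have a pattern, and $S$ matches it.

*A fixed pattern is rarely matched.* For a light cluster $C$, put $\alpha_C^2=\nu[C]/\Lambda^8\le n^2/\ell^4$. Given a pattern, fix its sets $D_i$ and let
$$M_0=\sum_{i\in T}\alpha_{C^{(i)}}^2\,Q_{j,D_i}.$$
The sets $D_i$ are disjoint, and $\alpha_{C^{(i)}}^2\le q_j(D_i)/L^4$, so $M_0\preceq M$. The matrix $M_0$ has rank at most $2k$ and operator norm at most $n^2/\ell^3$. Since $\ell\ge\Lambda\sqrt n$,
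$$\operatorname{tr}(M_0\Pi)\le\frac{n^2}{\ell^3}\Big(\frac{2k}{\sqrt n}+1\Big)\le k.$$

By the monotonicity in Fact 2(3), the noise in the experiment is a sum $\xi_0+\xi_1$ of independent Gaussians, with $\xi_0\sim N(0,\Sigma(M_0,\Pi))$. Condition on $\xi_1$. Again by Fact 2(3), we may replace the law of $\xi_0$ by $N(0,M_0)$ at the cost of a factor $\exp(k)$.

The blocks $B_i$ are now independent, and Lemma 7 applies to each block with $i\in T$. So the probability that $x$ is balanced and $S$ matches the pattern is at most $\exp(k)\prod_{i\in T}\beta_{C^{(i)}}$, where
$$\beta_C=\tilde O\!\left(\frac{\delta n}{\alpha_C^2\ell^3}\right)=\tilde O\!\left(\frac{\Lambda^8E}{\nu[C]\,\ell^2}\right).$$

*Summing over patterns.* A path has at most $\ell_{j+1}$ nodes in $C$, so $\sum_{v\in C}\nu[v]\le\ell_{j+1}\,\nu[C]$. Hence the number of popular nodes in $C$, multiplied by $\beta_C$, is $\tilde O(\ell/\Lambda)$.

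Choose $T$ first, and then $v_0,v_1,\dots,v_k$ in order. For $i\in T$, the node $v_{i-1}$ determines $C^{(i)}$, so the choice of $v_i$ contributes a factor $\tilde O(\ell/\Lambda)$. Every other node contributes a factor of at most $s$. By (4), the expected number of patterns matched by $S\sim\nu$ is at most
$$\frac2E\cdot\exp(k)\cdot2^k\cdot s^{1+k/L}\cdot\tilde O(\ell/\Lambda)^k=\tilde O(\ell/\Lambda)^k.$$
By Markov's inequality, $S$ has at least $n/L$ bad times with probability $\tilde O(1/\Lambda)^k$, which is negligible. ∎

### 4.7 Combining the Estimates

**Proof of Theorem 4.** Fix $\rho$ and its distribution $\nu$. Let $r=\lceil11/(8\gamma)\rceil$. By Lemma 12, we can choose good scales
$$\ell^{(i)}\in[\Lambda^i\sqrt n,\ \Lambda^{i+1}\sqrt n],\qquad i=1,\dots,r.$$
All these ranges lie below $n^{0.9}$, and $\ell^{(r)}\ge n^{5/8}$. With probability $1-o(1)$, the node $v=V_t$ satisfies Lemma 11 and avoids the event of Lemma 13 at all $r$ scales. Assume that this happens.

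At the first scale every cluster is light. Let $\ell=\ell^{(i)}$ be the last chosen scale at which the cluster of $v$ is light. Then $v$ is not popular at that scale, so
$$\nu[v]\le\Lambda^9E/\ell^2.$$

We claim that $\Delta_\rho(v)=\tilde O(\ell^2/\sqrt n)$. If $i=r$, this follows from the bound $\tilde O(n^{3/4})$. Otherwise write $\ell^{(i+1)}=\ell_j\le\Lambda^2\ell$. The cluster $C_{j+1}(v)$ is not light, so
$$\nu[C_{j+1}(v)]>\Lambda^8n^2/\ell_j^4\ge n^2/\ell^4.$$
Lemma 11 gives $\Delta_\rho(v)=\tilde O(\ell^2/\sqrt n+\Lambda n^{1/4}\sqrt\ell)$. The first term dominates, because $\ell\ge\Lambda\sqrt n$. This proves the claim.

The scale cancels when we multiply the two bounds:
$$\nu[v]\,\Delta_\rho(v)=\tilde O(\Lambda^9E/\sqrt n).$$
The nodes satisfying this inequality carry at least half of the distribution of $V_t$. Also $\Pr[V_t=v]=\tilde O(\nu[v]/n)$ for every node. Therefore
$$\frac12\le\tilde O\!\left(\frac{\Lambda^9E}{n^{3/2}}\right)\sum_{v:\,|A_v|\ge n/20}\frac1{1+|m_v-\rho\,p(A_v)|}.$$

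This inequality no longer involves $\nu$, and it holds uniformly for $\rho\in[0.45,0.55]$. Integrate over $\rho$. Since $p(A_v)\ge n/20$, each summand has integral $O(L/n)$. Hence $s\ge n^{5/2}/(\Lambda^{10}E)$ for large $n$. The number of additions is at least $s-n\ge4n^{5/2-\gamma}/E$. ∎

## 5 Closing Remarks

The lower bound has a Boolean consequence. Take the profits and target $Y$ of Corollary 14 below. Consider a decomposable negation normal form (DNNF) that accepts all sets of profit at least $Y$ and rejects all sets of profit below $Y/(1+\varepsilon)$. Replace $\vee$ by min, $\wedge$ by $+$, positive literals by weights, and negative literals by 0. The resulting circuit computes the least weight of an accepted set, so it approximates $g$ at $Y$. Such a DNNF therefore has size at least $n^{3/2-o(1)}/\varepsilon$ in our range of $\varepsilon$. The same holds for nondeterministic read-once branching programs. For exact thresholds, DNNF lower bounds were proved by de Colnet [9].

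We used the assumption $1/\varepsilon\ge n^5$ in Section 4.3, to rule out repeated items and large merges. The main question left open is whether the exponent $3/2$ remains optimal up to $n\approx(1/\varepsilon)^{2/3}$, where merging is known to start helping [4, 13]. Another question is the optimal exponent for *random* circuits, which need only be correct with good probability on each weight vector. Our hard distribution depends on the circuit, so the proof does not apply to them.

## A A Variant for a Single Target

**Corollary 14.** *Fix $c\ge5$ and $\gamma>0$. Let $n$ be sufficiently large and let $n^5\le1/\varepsilon\le n^c$. There are $n$ profits in $[1,2n]$ and a target $Y$ such that every $(\min,+)$ circuit approximating $g$ at $Y$ has at least $n^{3/2-\gamma}/\varepsilon$ additions.*

**Proof.** We may assume $\gamma\le1$. Let $n'=\lfloor n/3\rfloor$ and $Y=6n'$, and let $E$ be the power of 2 in $[2\varepsilon n,4\varepsilon n)$. Take $n'$ items from Theorem 4, applied with this $E$ and the constants $2c$ and $\gamma/2$. For each $y=1,\dots,2n'$, add a *big* item of profit $Y-y$. Pad the instance to $n$ items with dummy items of profit 1. Since $\varepsilon Y\le E$, a gate approximating $g$ at $Y$ satisfies (A) and (B) for $Y$.

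Read the circuit as an arithmetic circuit, with min as a sum and $+$ as a product. It computes a polynomial $F$ with nonnegative coefficients and the same monomials. The Baur–Strassen construction [3] computes all first partial derivatives of $F$. It uses at most three times as many multiplications, and it introduces no subtraction.

Let $F_y$ be the derivative with respect to the $y$-th big item, with all big and dummy variables then set to zero. A multiset of the original $n'$ items is a monomial of $F_y$ exactly when adding that big item gives a monomial of $F$. So $F_y$ satisfies (A) and (B) for $y$.

Read the new circuit as a $(\min,+)$ circuit again, and apply Theorem 4. The original circuit has $\Omega(n^{5/2-\gamma/2}/E)$ additions, which is at least $n^{3/2-\gamma}/\varepsilon$ for large $n$. ∎
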